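\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\parskip=6pt
\title{The Minimax Budget of Best Arm Identification\\ with Many Stochastic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the identification of the best feasible arm among $k$ arms, each with one objective measure and $m$ constraint measures. Sampling rules for this problem are designed around the optimal rate of posterior convergence $\Gamma$. This rate suggests that $\log(1/\delta)/\Gamma$ samples give error probability $\delta$, however many constraints there are. We determine the budget that is actually needed, up to universal constants and jointly in $k$, $m$, $\Gamma$ and $\delta$. It has an additional term of order $\min(k,m)/\Gamma$, times logarithmic factors that we identify exactly. We give an algorithm that attains this budget, and we also determine the optimal budgets of static allocations and of fixed-confidence algorithms. In contrast, top-two Thompson sampling with non-informative priors can need a budget exponential in $m$ on instances where order $\log m$ suffices.
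\end{abstract}

\section{Introduction}

Best arm identification (BAI) asks an agent to find, from noisy samples, the arm with the largest mean in a finite set. In the fixed-budget setting the number of samples is given, and the agent is judged by the probability of false selection (PFS).

Often the selected arm must also meet requirements on other measures that are observed with noise. A treatment may have to be safe with respect to a long list of adverse events. A staffing plan may have to reach a service level in every hour of the week. This leads to best feasible arm identification (BFAI), where a pull returns a sample of the objective and of all $m$ constraint measures. As these examples show, $m$ can be as large as the number $k$ of arms, or larger.

\citet{yang} proposed a top-two Thompson sampling algorithm, BFAI-TS, for this problem. Their goal is a small PFS under a fixed budget, and their theory describes the optimal exponential rate $\Gamma$ at which the posterior concentrates on the correct arm. In this rate the squared violations of an infeasible arm add up, and the number of constraints plays no further role. The rate describes the limit of a growing budget on a fixed instance, so it leaves the original question open. How many samples are needed to bring the PFS down to $\delta$?

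In this paper we answer that question. Let $\ell=\log(1/\delta)$ and
\begin{equation}\label{Lam}
\Lambda(r,\ell)=\ell+\frac{r\log^4(em/r)}{\log^3\big(em/\min(r,\ell)\big)},\qquad r=1,\ldots,m.
\end{equation}
Under the mild condition $\log\log k\le\ell+\sqrt m$, the smallest budget that guarantees $\mathrm{PFS}\le\delta$ on all instances with rate at least $\Gamma$ is, up to universal constants,
\[
k+\frac{\Lambda(\min(k,m),\ell)}{\Gamma}.
\]
For fixed $\delta$, the numerator is of order $k\log m$ when $k\le m^{0.99}$, and of order $m/\log^3m$ when $k\ge m$. An agent who is told the rate-optimal allocation needs a numerator of only $\ell+\log(k+m)$. Having to learn the allocation therefore costs a factor that is polynomial in the size of the problem. Without constraints this factor is at most logarithmic.

The same function $\Lambda$ governs two related settings. For static allocations the numerator is $k\Lambda(1,\ell)$. Hence, when constraints far outnumber arms and $\delta$ is moderate, no adaptive algorithm improves on uniform sampling in the worst case by more than a constant factor. For fixed-confidence algorithms the numerator is $\Lambda(m,\ell)$, even with two arms. We also prove matching bounds for each pattern of violations, find the exact leading constant when $k=m^{\kappa}$ with $0<\kappa\le1/4$, and show that BFAI-TS can fail until the budget is exponential in $m$.

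\textbf{Related literature.} In simulation, BFAI is called constrained ranking and selection. \citet{lee}, \citet{hunter} and \citet{pasupathy} derive allocations from large-budget approximations of the PFS. \citet{yang} pursue such an allocation with the top-two method of \citet{russo}. Finite-sample guarantees are given by \citet{ks18,ks19} and \citet{kone} for polyhedral constraints, and by \citet{faizal} for one constraint. The guarantees stated in terms of the Euclidean distance to the feasible region use confidence balls, whose squared radius grows linearly with the dimension. The accompanying lower bounds do not grow in this way. To our knowledge, it was not known whether a polynomial dependence on $m$ is necessary. \citet{mukherjee} study a different model, in which the measures of an arm are sampled separately.

Without constraints, the fixed-budget problem is understood up to logarithmic factors \citep{audibert,cl}, and algorithms with minimax error exponents up to a constant factor are available \citep{komiyama}. The exponent of the best static allocation cannot be attained on all instances at once \citep{degenne,goldberger}. That obstacle concerns the limit $\delta\to0$. The one found here concerns moderate $\delta$, and it remains when $\Gamma$ is known. Our sampling rule borrows optimism from UCB-E \citep{audibert}. From lil'UCB \citep{jamieson} it borrows selection by pull counts and the idea of protecting only the best arm with high probability.

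Our tools come from testing and estimation under one-sided restrictions. Following \citet{jn}, \citet{bcg} use moment matching to show that testing an $m$-dimensional orthant requires squared distance at least of order $m/\log^3m$. \citet{cdrv} estimate the smallest of $m$ normal means when it is attained at least $r\le m/2$ times, and find the rate $\log^2(m/r)/\log^{3/2}m$. The logarithmic exponents in \eqref{Lam} have the same origin. We use their idea of estimating, without bias, a function that is bounded on a half-line and grows quickly outside it. We need versions of these tools for all error levels and for unequal violations, and we prove them in full.

\section{Problem Formulation}

We use the model of \citet{yang}. The set of arms is $A=\{1,\ldots,k\}$ with $k\ge2$, and there are $m\ge1$ constraints. A pull of arm $i$ returns samples from $\mathcal N(\mu_{ij},\sigma_{ij}^2)$ for $j=0,\ldots,m$. Samples are independent across measures and pulls, and the variances are positive and known. Measure $0$ is the objective, and constraint $j$ requires $\mu_{ij}\le\gamma_j$. Write
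\[
\sigma_i=\sigma_{i0},\qquad v_{ij}=(\mu_{ij}-\gamma_j)/\sigma_{ij},\qquad v_i=(v_{i1},\ldots,v_{im}).
\]
Arm $i$ is feasible if $v_i\le0$ coordinatewise. It has \emph{margin} $\varepsilon$ if $v_{ij}\le-\varepsilon$ for all $j$. By an instance $\mu$ we mean a collection of means with a unique best feasible arm $I^*$ and with no $v_{ij}$ equal to zero.

Let $\Delta_i=(\mu_{I^*0}-\mu_{i0})_+$. The optimal rate of posterior convergence, denoted $\Gamma_{\beta^*}$ by \citet{yang}, is
\begin{equation}\label{Gam}
\Gamma^*(\mu)=\max_{\alpha}\min\bigg\{\frac{\alpha_{I^*}}2\min_jv_{I^*j}^2,\ \min_{i\ne I^*}\Big(\frac{\Delta_i^2}{2(\sigma_i^2/\alpha_i+\sigma_{I^*}^2/\alpha_{I^*})}+\frac{\alpha_i}2\|(v_i)_+\|_2^2\Big)\bigg\},
\end{equation}
where $\alpha$ ranges over the probability vectors on $A$. We take \eqref{Gam} as a definition, and set $\mathcal M_\Gamma=\{\mu:\Gamma^*(\mu)\ge\Gamma\}$.

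The rate also has a frequentist meaning. Suppose the agent is given a maximizer $\alpha$, pulls each arm $\lceil n\alpha_i\rceil$ times, and selects the best feasible arm according to the sample means. Normal tail bounds and a union bound give
\begin{equation}\label{oracle}
\mathrm{PFS}\le(k+m)e^{-n\Gamma^*(\mu)}.
\end{equation}

In reality $\alpha$ is unknown. For given $k,m,\Gamma,\delta$ and given variances, we study three budgets.
\begin{itemize}
\item $n_{\rm B}$ (fixed budget) is the smallest $n$ for which some algorithm with at most $n$ pulls has $\mathrm{PFS}\le\delta$ on every instance in $\mathcal M_\Gamma$.
\item $n_{\rm S}$ (static) is defined in the same way, except that the number of pulls of each arm is fixed in advance. The selection rule is arbitrary.
\item $n_{\rm C}$ (fixed confidence) is the infimum of $\sup_{\mu\in\mathcal M_\Gamma}\E_\mu[\text{number of pulls}]$ over algorithms that stop almost surely and have $\mathrm{PFS}\le\delta$ on \emph{every} instance.
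\end{itemize}
Throughout, $\delta\le1/3$ and $\ell=\log(1/\delta)$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

\section{BFAI-OS Algorithm}

The rate \eqref{Gam} adds the violations of an arm as though the violated constraints were known. The agent does not know them, and small violations of some constraints can be masked by slack in others. We first construct a feasibility test that deals with this. For $x\in\mathbb R^m$ with ordered entries $x_{(1)}\ge\cdots\ge x_{(m)}$, let
\[
\|x\|_{(r)}=\Big(\sum_{j\le r}(x_{(j)})_+^2\Big)^{1/2}.
\]
Fix $L\ge1$ and put $b_r=4L+12r\log(em/r)$. If $m>L$, let $\omega=\sqrt{\log(m/L)/3}$ and
\[
f(z)=\cos\Big(\omega\sqrt{z(z-2\omega)}\Big),\qquad
\psi(y)=\E f(y+\mathrm iW)+e^{\omega^2/2}\,\one\{y>\omega\},
\]
where $W\sim\mathcal N(0,1)$. The function $f$ is entire. It is a shift of a classical extremal function of exponential type, the analogue of a Chebyshev polynomial. The function $\psi$ is real by symmetry.

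Given $Y\in\mathbb R^m$, the test $\mathcal T_L$ rejects if
\begin{equation}\label{test}
\|Y\|_{(r)}^2>b_r\ \text{ for some }r,\qquad\text{or}\qquad m>L\ \text{ and }\ \sum_{j=1}^m\psi(Y_j)>8m.
\end{equation}
The first condition detects a few large violations. The second detects many violations that are individually too small to see.

Algorithm \ref{alg} combines this test with optimistic sampling, and we call it BFAI with optimistic screening (BFAI-OS). It always pulls the arm with the largest upper confidence bound on the objective. It drops an arm when the test indicates that the arm does not have margin $\varepsilon$.

\begin{algorithm}[t]
\caption{BFAI-OS Algorithm}\label{alg}
\begin{algorithmic}
\REQUIRE budget $n$, error level $\delta$, margin $\varepsilon\ge0$
\STATE Set $L=\log\big((2\log_2(64k)+4)/\delta\big)$, and $U_i\leftarrow+\infty$, $B_i\leftarrow\lceil n/(32k)\rceil$ for all $i\in A$
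\WHILE{pulls remain and $\max_iU_i>-\infty$}
\STATE Choose an arm $i$ with the largest index $U_i$
\STATE If fewer than $B_i$ pulls remain, spend them on arm $i$ and leave the loop
\STATE Pull arm $i$ a further $B_i$ times, and compute sample means $\hat\mu_{i0},\hat v_i$ from this batch alone
\IF{$\mathcal T_L$ rejects $Y=\sqrt{B_i}(\hat v_i+\varepsilon\one)$}
\STATE $U_i\leftarrow-\infty$
\ELSE
\STATE $U_i\leftarrow\hat\mu_{i0}+\sigma_i\sqrt{2L/B_i}$
\ENDIF
\STATE $B_i\leftarrow2B_i$
\ENDWHILE
\ENSURE an arm with the most pulls
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

We first determine the cost of ruling out each arm, and then derive the three budgets. With $L$ and $\varepsilon$ as in Algorithm \ref{alg}, and with $1/0=\infty$, define for $y\in\mathbb R$
\[
T_i(y)=\min\bigg\{\frac{\sigma_i^2L}{(y-\mu_{i0})_+^2},\ \min_{1\le r\le m}\frac{\Lambda(r,L)}{\|v_i+\varepsilon\one\|_{(r)}^2}\bigg\}.
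\]

The lower bound concerns classes with a given pattern of violations. Fix $\varepsilon>0$. For each $i<k$, fix $a_i>0$ and an integer $1\le r_i\le\max(1,m/2)$. Fix also objective means with $\mu_{k0}<\min_{i<k}\mu_{i0}$, and a vector $v_k$ with negative entries. Let $\mathcal C_0$ be the set of instances in which, for every $i<k$, each entry of $v_i$ either equals $a_i$ or is at most $-\varepsilon$, and at least $r_i$ entries equal $a_i$. Let $\mathcal C$ consist of $\mathcal C_0$ and of the instances obtained from its members by replacing one $v_i$, $i<k$, by a vector in $(-\infty,-\varepsilon]^m$.

\begin{theorem}\label{thm1}
The following bounds hold.

1. If the best feasible arm has margin $\varepsilon$ and $n\ge C\big(k+\sum_{i\ne I^*}T_i(\mu_{I^*0})\big)$, then BFAI-OS has $\mathrm{PFS}\le\delta$.

2. Suppose an algorithm stops almost surely and has $\mathrm{PFS}\le\delta$ on every instance in $\mathcal C$. Then, under some prior on $\mathcal C_0$, its number $N_i$ of pulls of arm $i$ satisfies
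\[
\E N_i\ge c\Big(1+\frac{\Lambda(r_i,\ell)}{r_i(a_i+\varepsilon)^2}\Big)\qquad\text{for every }i<k.
\]
\end{theorem}

An infeasible arm in $\mathcal C$ has $\|v_i+\varepsilon\one\|_{(r_i)}^2=r_i(a_i+\varepsilon)^2$. So if arm $k$ has margin $\varepsilon$ and a low enough objective, the two parts match term by term, apart from the difference $L-\ell=O(\log\log(3k))$. BFAI-OS does not need to know the $a_i$ or the $r_i$.

Next we state the main result.

\begin{theorem}\label{thm2}
Let $k\ge2$, $m\ge1$, $\Gamma>0$ and $\delta\le1/3$, and assume $\log\log k\le\ell+\sqrt m$. For all variances,
\[
n_{\rm B}\asymp k+\frac{\Lambda(\min(k,m),\ell)}\Gamma,\qquad
n_{\rm S}\asymp k+\frac{k\Lambda(1,\ell)}\Gamma,\qquad
n_{\rm C}\asymp k+\frac{\Lambda(m,\ell)}\Gamma .
\]
BFAI-OS with $\varepsilon=\sqrt{2\Gamma}$ attains the first bound. The lower bounds hold without the assumption on $k$.
\end{theorem}

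For $\delta=0.05$ the assumption allows every $k\le10^{23}$. An agent who is given only $n$ and $\delta$ can run BFAI-OS with the smallest $\Gamma$ that this budget supports, so the rate of the true instance need not be known.

The appearance of $\min(k,m)$ can be explained as follows. On $\mathcal M_\Gamma$, the best feasible arm has margin $\sqrt{2\Gamma}$. An infeasible arm that deserves a share $1/k$ of the budget has squared violation of order $k\Gamma$. It can hide by spreading this amount over many constraints. Once each violation is smaller than the margin, however, further spreading only adds coordinates on which the arm visibly lacks that margin. This happens at about $k$ constraints.

We note three consequences, taking $\Gamma\le1/k$ so that the term $k$ is immaterial. First, with $r=\min(k,m)$, the usual approximation $\ell/\Gamma$ has the right order only once $\ell$ is at least of order $r\log(em/r)$. Thus $\delta$ must be exponentially small in $\min(k,m)$, although \eqref{oracle} shows that polynomially small $\delta$ is enough when the allocation is known. Second, adaptive sampling gains a factor of order $k$ when $m=1$, but only a constant factor when $k\le m^{0.99}$ and $\delta\ge1/m$. Third, for $k=2$ and fixed $\delta$, a fixed budget of order $(\log m)/\Gamma$ suffices, while fixed confidence needs order $m/(\Gamma\log^3m)$ samples.

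When constraints far outnumber arms, we can also find the leading constant.

\begin{theorem}\label{thm3}
Let $m\to\infty$ with $\log k/\log m\to\kappa\in(0,1/4]$, $\Gamma\le1$, $\delta\to0$ and $\ell=o(\log m)$. Then
\[
n_{\rm B}=\big((1-\sqrt\kappa)^2+o(1)\big)\frac{k\log m}\Gamma .
\]
\end{theorem}

Finally, we consider BFAI-TS. It starts from non-informative priors and $n_0$ pulls of each arm. A posterior draw nominates its best feasible arm, or a uniformly random arm if it has none. In each round the algorithm pulls the nominee with probability $\beta$. Otherwise it draws again until a different arm is nominated, and pulls that arm.

\begin{proposition}\label{ts}
Fix $n_0\ge1$ and $\beta\in(0,1)$. For each $m$ there is a three-arm instance with $\Gamma^*(\mu)\ge1/(12n_0)$ such that the PFS of BFAI-TS tends to $1$ as $m\to\infty$, uniformly over budgets $3n_0\le n\le e^{m/200}$. This holds whether the final selection uses the sample means or the largest posterior probability.
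\end{proposition}

On these instances BFAI-OS needs $O(n_0\log(m/\delta))$ samples. The proposition does not conflict with the limit theorems of \citet{yang}, in which $m$ is fixed.

\section{Conclusion}

We have determined the order of the budget needed for BFAI in the fixed-budget, static and fixed-confidence settings. The rate of posterior convergence accounts for only one of its terms. The other is the cost of finding out which arms are infeasible when violations can be spread over many constraints, and it dominates at ordinary error levels when $k$ and $m$ are large. The results are for independent normal measures with known variances. Outside Theorem \ref{thm3} the constants are not optimized, and we have not studied BFAI-OS numerically.

\appendix
\section{Preliminaries}

\subsection{Notations}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\one$ for the all-ones vector, and $\mathsf D_x$ for the point mass at $x$. We often use $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$. For a prior $Q$ on $\mathbb R^m$, the symbol $\E_Q$ denotes expectation when $\theta\sim Q$ and $Y\mid\theta\sim\mathcal N(\theta,I_m)$.

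\subsection{Important Lemmas}

\begin{lemma}\label{lemL}
Let $1\le r\le m$ and $\ell\ge1$.

(i) $\Lambda(r,\ell)$ is nondecreasing in $\ell$, and $\ell\le\Lambda(r,\ell)\le\ell+r\log(em/r)$.

(ii) $\Lambda(r,K\ell)\le CK\Lambda(r,\ell)$ for $K\ge1$, and $\Lambda(r',\ell)\ge c\Lambda(r,\ell)$ for $r/3\le r'\le r$.

(iii) If $\log\log k\le\ell+\sqrt m$ and $L$ is as in Algorithm \ref{alg}, then $\Lambda(r,L)\le C\Lambda(r,\ell)$ for $r\ge\min(k,m)$.
\end{lemma}

\begin{proof}
Part (i) is immediate. Changing $\ell$ or $r$ by a factor at most $K$ changes $\log(em/\min(r,\ell))\ge1$ by a factor at most $1+\log K$. This gives (ii).

For (iii), put $g=\min(k,\sqrt m)\le r$. The assumption gives $L\le C\max(\ell,g)$, so by (i) and (ii) it suffices to show $\Lambda(r,g)\le C\Lambda(r,1)$. Since $\log(em/g)\ge\frac12\log(em)$, we have $\Lambda(r,g)\le g+8\Lambda(r,1)$. If $r\le m^{3/4}$, then $\Lambda(r,1)\ge cr\ge cg$. Otherwise $\Lambda(r,1)\ge m^{3/4}/\log^3(em)\ge c\sqrt m\ge cg$.
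\end{proof}

\begin{lemma}[\citealp{ingster,dj}]\label{lemI}
Let $\rho_0(u)=(1-\sqrt u)^2$ for $0<u\le1/4$ and $\rho_0(u)=1/2-u$ for $1/4<u<1/2$. Fix $u\in(0,1/2)$ and $0<\rho<\rho_0(u)$. As $m\to\infty$, the total variation distance between $\mathcal N(0,1)^{\otimes m}$ and
\[
\big((1-m^{u-1})\mathcal N(0,1)+m^{u-1}\mathcal N(\sqrt{2\rho\log m},1)\big)^{\otimes m}
\]
tends to zero.
\end{lemma}

\section{Proof of Theorem \ref{thm1}}

The proof uses three propositions. The first describes the test \eqref{test}.

\begin{proposition}\label{pT}
Let $L\ge1$ and $Y\sim\mathcal N(\theta,I_m)$. If $\theta\le0$, then $\mathcal T_L$ rejects with probability at most $e^{-L}$. There is a universal $C_0$ such that, if $\|\theta\|_{(r)}^2\ge C_0\Lambda(r,L)$ for some $r$, then $\mathcal T_L$ rejects with probability at least $1-e^{-L}$.
\end{proposition}

The second describes the sampling rule. For later use, we allow some arms to be switched off by starting their indices at $-\infty$.

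\begin{proposition}\label{pA}
Run Algorithm \ref{alg}, and let $S=\log_2(64k)$.

(a) If arm $i$ has margin $\varepsilon$ and is not switched off, then $U_i\ge\mu_{i0}$ at all times with probability at least $1-2Se^{-L}$.

(b) Let $y\in\mathbb R$, $A'\subseteq A$ and $n\ge C(k+\sum_{i\in A'}T_i(y))$. With probability at least $1-4e^{-L}$, the arms in $A'$ receive fewer than $n/2$ pulls in total until either all indices are below $y$ or the run ends.
\end{proposition}

The third constructs feasible and infeasible vectors that are hard to distinguish.

\begin{proposition}\label{pP}
Let $1\le r\le\max(1,m/2)$ and $\ell\ge1$. There are $s>0$ with $rs^2\ge c\Lambda(r,\ell)$ and priors $Q_0,Q_1$ with the following properties. Under $Q_0$, $\theta\le0$. Under $Q_1$, each entry of $\theta$ is nonpositive or equal to $s$, and at least $r$ entries equal $s$. For every measurable $\varphi:\mathbb R^m\to[0,1]$,
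\begin{equation}\label{cs}
\E_{Q_1}\varphi(Y)\le2\big(e^{\ell/2}\,\E_{Q_0}\varphi(Y)\big)^{1/2}.
\end{equation}
\end{proposition}

\subsection{Proof of Proposition \ref{pT}}

Write $Y=\theta+Z$. We first treat the two statistics in \eqref{test} separately.

Use $\E e^{\chi_r^2/4}=2^{r/2}$ and a union bound over the at most $(em/r)^r$ subsets of size $r$. This gives
\begin{equation}\label{scan}
\Pb\big(\exists r:\|Z\|_{(r)}^2>b_r\big)\le\sum_{r=1}^m(em/r)^r2^{r/2}e^{-b_r/4}\le e^{-L}\sum_{r\ge1}(\sqrt2/e^2)^r\le e^{-L}/4.
\end{equation}
The same holds for $-Z$. The map $\|\cdot\|_{(r)}$ is coordinatewise nondecreasing and subadditive. So for $\theta\le0$ the first condition in \eqref{test} has probability at most $e^{-L}/4$. It has probability at least $1-e^{-L}$ if
\begin{equation}\label{P1}
\|\theta\|_{(j)}^2>4b_j\quad\text{for some }j.
\end{equation}

Now let $m>L$. If $\zeta^2=w^2-\omega^2$, then
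\[
(\operatorname{Im}\zeta)^2=\tfrac12(|\zeta^2|-\operatorname{Re}\zeta^2)\le(\operatorname{Im}w)^2+\omega^2.
\]
Taking $w=z-\omega$ shows that $|f(z)|\le\exp(\omega^2+\omega|\operatorname{Im}z|)$. Hence $|\psi|\le3e^{3\omega^2/2}=3\sqrt{m/L}$. By Hoeffding's inequality, $\sum_j\psi(Y_j)$ deviates from its mean by $6m$ or more in a given direction with probability at most $e^{-2L}$.

Take $W$ independent of $Z$. The law of $Z_1+\mathrm iW$ is rotation invariant, so the mean value property of $f$ gives, for real $x$,
\[
F(x):=\E\psi(x+Z_1)=f(x)+e^{\omega^2/2}\Phi(x-\omega).
\]
We have $|f|\le1$ on $\mathbb R\setminus[0,2\omega]$, and $f(x)=\cosh(\omega\sqrt{x(2\omega-x)})$ on $[0,2\omega]$. Thus $F\ge-1$ everywhere and $F\le3/2$ on $(-\infty,0]$. For $\theta\le0$, the total rejection probability is therefore at most $e^{-L}/4+e^{-2L}\le e^{-L}$. This proves the first claim.

Considering $x\le\omega$ and $x\ge\omega$ separately, we also get
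\[
F(x)+1\ge\tfrac12\exp\big(\min(\omega^{3/2}\sqrt x,\ \omega^2/2)\big)\qquad\text{for }x\ge0.
\]
Put $j_0=30me^{-\omega^2/2}$, and suppose that
\begin{equation}\label{P2}
m>L\quad\text{and}\quad\theta_{(j)}\ge\omega^{-3}\log^2(30m/j)\quad\text{for some }j\ge j_0.
\end{equation}
Then $F+1\ge15m/j$ at each of the $j$ largest entries of $\theta$. The second statistic in \eqref{test} has mean at least $14m$, so the test rejects with probability at least $1-e^{-2L}$.

It remains to show that $\|\theta\|_{(r)}^2\le C\Lambda(r,L)$ for every $r$ when both \eqref{P1} and \eqref{P2} fail. Let $q=\log(em/r)$ and $\lambda=\log(em/\min(r,L))$, so that $\Lambda(r,L)=L+rq^4/\lambda^3$. If $q\ge\lambda/100$, then $\|\theta\|_{(r)}^2\le4b_r\le C\Lambda(r,L)$.

If $q<\lambda/100$, then $r>L$, $\lambda=\log(em/L)>100$ and $\omega^2=(\lambda-1)/3$. Moreover,
\[
30L\le j_0=30r\,e^{q-1-(\lambda-1)/6}\le30re^{-\lambda/7}<r.
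\]
Let $j_1=\lceil j_0\rceil$. Since \eqref{P1} fails,
\[
\|\theta\|_{(j_1)}^2\le16L+48j_1\lambda\le16L+Cr\lambda e^{-\lambda/7}\le16L+Cr/\lambda^3.
\]
Since \eqref{P2} fails, and $\log(30m/j)\le\log(r/j)+4q$,
\[
\sum_{j_1<j\le r}(\theta_{(j)})_+^2\le\omega^{-6}\sum_{j\le r}\big(\log(r/j)+4q\big)^4\le Crq^4/\lambda^3.
\]
Here we used $\sum_{j\le r}\log^4(r/j)\le r\int_0^1\log^4(1/x)\,dx=24r$. Adding the last two displays completes the proof.

\subsection{Proof of Proposition \ref{pA}}

Generate all batches of all arms in advance. Their sizes are $2^hB_0$ for $h\ge0$, where $B_0=\lceil n/(32k)\rceil$.

(a) At most $S$ of these sizes are at most $n$. By Proposition \ref{pT} and the normal tail bound, each batch of arm $i$ gives an index below $\mu_{i0}$ with probability at most $2e^{-L}$. A union bound proves the claim.

(b) Let $C_1=\max(8,C_0)$. A batch of arm $i$ of size $B\ge C_1T_i(y)$ gives an index of at least $y$ with probability at most $e^{-L}$. Indeed, if the first term attains the minimum in $T_i(y)$, then $\sigma_i\sqrt{2L/B}\le(y-\mu_{i0})/2$ and the normal tail bound applies. Otherwise Proposition \ref{pT} applies with $\theta=\sqrt B(v_i+\varepsilon\one)$.

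Let $B_i^*\le B_0+2C_1T_i(y)$ be the first such batch size. The batches up to and including this one contain fewer than $2B_i^*$ pulls. During the period in question, only arms with index at least $y$ are pulled. So for $h\ge1$, the batch of size $2^hB_i^*$ is started only if the preceding $h$ batches all gave indices of at least $y$. This has probability at most $e^{-hL}$. The expected number of pulls in these later batches is at most
\[
B_i^*\sum_{h\ge1}(2e^{-L})^h\le4e^{-L}B_i^*.
\]
Apply Markov's inequality to the total of these later pulls over $A'$. With probability at least $1-4e^{-L}$, the arms in $A'$ receive at most
\[
3\sum_{i\in A'}B_i^*\le\frac{3n}{32}+3k+6C_1\sum_{i\in A'}T_i(y)<\frac n2
\]
pulls, provided $C$ is large enough.

\subsection{Proof of Proposition \ref{pP}}

We give one construction for each term of $\Lambda(r,\ell)$, and use the one with the larger $s$.

For the first term, let $Q_0$ be the point mass at $0$. Let $Q_1$ be the point mass at a vector with $r$ entries equal to $s=\sqrt{\ell/(2r)}$ and all other entries zero. The likelihood ratio of $Y$ has second moment $e^{rs^2}=e^{\ell/2}$ under $Q_0$, so \eqref{cs} follows from the Cauchy--Schwarz inequality. This settles the case $m=1$, where $\Lambda(1,\ell)=\ell+1$.

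For the second term, let $r\le m/2$ and set
\[
\lambda=\log\frac{em}{\min(r,\ell)},\qquad M=\sqrt\lambda,\qquad K=\lceil16\lambda\rceil,\qquad s=\frac{M\log^2(m/r)}{4K^2}.
\]
Then $0<s\le M$ and $rs^2\ge cr\log^4(em/r)/\lambda^3$.

Take the nodes $x_h=\frac M2(\cos(h\pi/K)-1)\in[-M,0]$ for $h=0,\ldots,K$. Lagrange interpolation gives weights $w_h$ with $p(s)=\sum_hw_hp(x_h)$ for every polynomial $p$ of degree at most $K$. Since $s>x_0>\cdots>x_K$, the sign of $w_h$ is $(-1)^h$. Let $\mathsf T_K$ be the Chebyshev polynomial. The choices $p=1$ and $p(x)=\mathsf T_K(1+2x/M)$ give $\sum_hw_h=1$ and $\sum_h|w_h|=\mathsf T_K(1+2s/M)$. With $\eta=2/(1+\sum_h|w_h|)$, the measures
\[
\pi_0=\eta\sum_h(w_h)_+\mathsf D_{x_h},\qquad
\pi_1=\eta\Big(\mathsf D_s+\sum_h(-w_h)_+\mathsf D_{x_h}\Big)
\]
are therefore probability measures with the same first $K$ moments. Moreover,
\[
1/\eta=\cosh^2\big(K\operatorname{arsinh}\sqrt{s/M}\big)\le\exp\big(2K\sqrt{s/M}\big)=m/r.
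\]

We bound the $\chi^2$ divergence between $p_1=\pi_1*\phi$ and $p_0=\pi_0*\phi$ by the Hermite expansion, as in \citet{cailow}. For this calculation, translate both measures so that $\pi_0$ has mean zero. Both are then supported in $[-D,D]$ with $D=2M$. Jensen's inequality gives $p_0\ge e^{-D^2/2}\phi$. If $d_h$ is the difference of their $h$th moments, then $\int(p_1-p_0)^2/\phi=\sum_hd_h^2/h!$. Hence
\[
\int\frac{(p_1-p_0)^2}{p_0}\le e^{D^2/2}\sum_{h>K}\frac{4D^{2h}}{h!}\le4e^{D^2/2-K+eD^2}\le4e^{-3\lambda}\le e^{-\lambda}\le\frac\ell{2m}.
\]
So the likelihood ratio of $p_1^{\otimes m}$ to $p_0^{\otimes m}$ has second moment at most $e^{\ell/2}$.

Let $Q_0=\pi_0^{\otimes m}$, and let $Q_1$ be $\pi_1^{\otimes m}$ conditioned on having at least $r$ entries equal to $s$. A binomial law with integer mean has that mean as a median \citep{kaas}. Since $\eta\ge r/m$, the conditioning event has probability at least $1/2$. Thus $Q_1\le2\pi_1^{\otimes m}$, and \eqref{cs} again follows from the Cauchy--Schwarz inequality.

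\subsection{Proof of Theorem \ref{thm1}}\label{secLB}

For part 1, apply Proposition \ref{pA}(a) to $I^*$, and Proposition \ref{pA}(b) with $y=\mu_{I^*0}$ and $A'=A\setminus\{I^*\}$. Both events hold with probability at least $1-(2S+4)e^{-L}=1-\delta$. The index of $I^*$ then never falls below $y$, all $n$ pulls are made, and $I^*$ receives more than half of them.

For part 2, assume first that $\delta\le10^{-4}$. For each $i<k$, take $s_i,Q_0^i,Q_1^i$ from Proposition \ref{pP} with $r=r_i$, and set
\[
t_i=\frac{s_i^2}{(a_i+\varepsilon)^2},\qquad v_i=\frac{\theta^i}{\sqrt{t_i}}-\varepsilon\one.
\]
Let $\Pb$ be the law of the experiment when $\theta^i\sim Q_1^i$ independently for $i<k$. This prior is supported on $\mathcal C_0$, where arm $k$ is the best feasible arm. Let $\Pb_i$ be the same law except that $\theta^i\sim Q_0^i$. Under $\Pb_i$, arm $i$ is the best feasible arm.

Fix $i$, put $t=\max(t_i,1/2)$, and let $E$ be the event that $N_i\le t$ and arm $k$ is selected. This event is determined by the first $\lfloor t\rfloor\le t_i$ constraint samples of arm $i$, together with other variables that are independent of them and have the same law under $\Pb$ and $\Pb_i$.

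Represent these standardized samples as increments of an $m$-dimensional Brownian motion $X$ with drift $v_i$. Then $Y=X(t_i)/\sqrt{t_i}+\varepsilon\sqrt{t_i}\,\one$ has law $\mathcal N(\theta^i,I_m)$. Given $Y$, the path on $[0,t_i]$ is a Brownian bridge whose law does not depend on $\theta^i$. Hence there is a single function $\varphi$ with values in $[0,1]$ such that $\Pb(E)=\E_{Q_1^i}\varphi(Y)$ and $\Pb_i(E)=\E_{Q_0^i}\varphi(Y)$.

We have $\Pb_i(E)\le\delta=e^{-\ell}$, so \eqref{cs} gives $\Pb(E)\le2\delta^{1/4}$. Therefore
\[
\Pb(N_i\le t)\le\Pb(E)+\delta<1/2,\qquad\E N_i\ge t/2.
\]
This is the stated bound, because $r_is_i^2\ge c\Lambda(r_i,\ell)$.

If $10^{-4}<\delta\le1/3$, a majority vote over a universal number of independent runs has $\mathrm{PFS}\le10^{-4}$. Apply the bound to that algorithm, and use the monotonicity of $\Lambda$ in $\ell$.

\section{Proof of Theorem \ref{thm2}}

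\subsection{Upper bounds}

Let $\mu\in\mathcal M_\Gamma$ and let $\alpha$ attain the maximum in \eqref{Gam}. All entries of $\alpha$ are positive, and arm $I^*$ has margin $\sqrt{2\Gamma}$. Each $i\ne I^*$ satisfies at least one of
\[
\text{(O)}\quad\Delta_i^2\ge\Gamma\big(\sigma_i^2/\alpha_i+\sigma_{I^*}^2/\alpha_{I^*}\big),\qquad\qquad
\text{(V)}\quad\|(v_i)_+\|_2^2\ge\Gamma/\alpha_i.
\]
In particular, (O) implies $\Delta_i\ge\sigma_{I^*}\sqrt\Gamma$.

\emph{Fixed budget.} Take $\varepsilon=\sqrt{2\Gamma}$ and $r=\min(k,m)$, and write $T_i=T_i(\mu_{I^*0})$. Under (O), $T_i\le\alpha_iL/\Gamma$. Under (V), if arm $i$ violates at most $r$ constraints, then $\|v_i+\varepsilon\one\|_{(r)}^2\ge\Gamma/\alpha_i$. If it violates more than $r$, then $r=k$ and $\|v_i+\varepsilon\one\|_{(r)}^2\ge k\varepsilon^2\ge k\Gamma$. In every case,
\[
T_i\le\Big(\alpha_i+\frac1k\Big)\frac{\Lambda(r,L)}\Gamma .
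\]
Thus $\sum_{i\ne I^*}T_i\le2\Lambda(r,L)/\Gamma$. The bound on $n_{\rm B}$ follows from part 1 of Theorem \ref{thm1} and Lemma \ref{lemL}(iii).

\emph{Static allocation.} Pull every arm $N=\lceil8\log((m+2)/\delta)/\Gamma\rceil$ times and select by the sample means. Put $x=N\Gamma/8\ge1$. A false selection requires one of the following events.
\begin{itemize}
\item Arm $I^*$ looks infeasible, or its objective is underestimated by at least $\sigma_{I^*}\sqrt\Gamma/2$. This has probability at most $(m+1)e^{-x}$.
\item An arm $i$ satisfying (V) looks feasible. By independence of the measures, this has probability at most $\exp(-N\|(v_i)_+\|_2^2/2)\le e^{-x/\alpha_i}$.
\item The objective of one of the remaining arms $i$, which satisfy (O), is overestimated by at least $\Delta_i/2$. This has probability at most $e^{-x/\alpha_i}$.
\end{itemize}
Since $e^{-x/\alpha_i}\le\alpha_ie^{-x}$, the PFS is at most $(m+2)e^{-x}\le\delta$. As $\Lambda(1,\ell)=\ell+\log(em)$, this gives the bound on $n_{\rm S}$.

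\emph{Fixed confidence.} We use rounds $p=0,1,\ldots$, with fresh samples in every step. Let $\Gamma_p=2^{-p}\Gamma$ and $\delta_p=8^{-p-2}\delta$. Let $L_p$ be the value of $L$ for $\delta_p$, and put $n_p=\lceil C(k+\Lambda(m,L_p)/\Gamma_p)\rceil$ with $C$ large. Round $p$ has three steps.
\begin{enumerate}
\item Run BFAI-OS with inputs $(n_p,\delta_p,0)$, and call its output $J$.
\item Pull arm $J$ another $\lceil32\log(2(m+1)/\delta_p)/\Gamma_p\rceil$ times. Let $w=\sqrt{\Gamma_p}/4$ and $y=\hat\mu_{J0}-\sigma_Jw$.
\item Run BFAI-OS again with the same inputs and with $J$ switched off. Stop and select $J$ if all indices are below $y$ at some time and the estimates from step 2 satisfy $\hat v_J\le-w\one$.
\end{enumerate}
Except with probability $\delta_p$, all $m+1$ standardized sample means in step 2 are within $w$ of their expectations. We then call step 2 accurate.

Suppose step 2 is accurate and $J\ne I^*$ is selected. Then $J$ is feasible and $y\le\mu_{J0}<\mu_{I^*0}$, so the index of $I^*$ fell below $\mu_{I^*0}$ in step 3. By Proposition \ref{pA}(a), the PFS is at most $\sum_p2\delta_p\le\delta$ on every instance.

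Now suppose $\Gamma^*(\mu)\ge\Gamma_p$, and use (O) and (V) with $\Gamma_p$ in place of $\Gamma$. For $\varepsilon=0$ and any $y\ge\mu_{I^*0}-\sigma_{I^*}\sqrt{\Gamma_p}/2$, they give $T_i(y)\le4\alpha_i\Lambda(m,L_p)/\Gamma_p$ for all $i\ne I^*$. Hence $J=I^*$ except with probability $\delta_p$. If step 2 is also accurate, then $\hat v_J\le-w\one$ and $y$ lies in the range just considered. By Proposition \ref{pA}(b), all indices then fall below $y$ in step 3, except with probability $\delta_p$.

Such a round therefore fails to stop with probability at most $3\delta_p$. Since every instance has $\Gamma^*(\mu)>0$, the algorithm stops almost surely. On $\mathcal M_\Gamma$, round $p$ is reached with probability at most $8^{-p}$. By Lemma \ref{lemL} and $\log(em)\le C\Lambda(m,1)$, it uses at most $C(p+1)2^p(k+\Lambda(m,\ell)/\Gamma)$ pulls. Summing over $p$ gives the bound on $n_{\rm C}$.

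\subsection{Lower bounds}

We apply part 2 of Theorem \ref{thm1} three times. Each time we take $\mu_{k0}$ so low that, for the stated weights, the term of arm $k$ in \eqref{Gam} is at least $\Gamma$ whenever $I^*\ne k$.

\emph{Fixed budget.} Let $r'=\max(1,\min(k,\lfloor m/2\rfloor))$. Take $r_i=r'$ and $a_i^2=4k\Gamma/r'$ for all $i<k$, together with $\varepsilon^2=4\Gamma$ and $v_k=-\varepsilon\one$. Give weight $1/2$ to the best feasible arm and at least $1/(2k)$ to each other arm. Every term in \eqref{Gam} is then at least $\Gamma$, so $\mathcal C\subseteq\mathcal M_\Gamma$. Since $r'\le k$, we have $\varepsilon\le a_i$ and $r'(a_i+\varepsilon)^2\le16k\Gamma$. Summing over $i<k$ gives
\begin{equation}\label{lb}
n_{\rm B}\ge c(k-1)\Big(1+\frac{\Lambda(r',\ell)}{16k\Gamma}\Big).
\end{equation}
By Lemma \ref{lemL}(ii), $\Lambda(r',\ell)\ge c\Lambda(\min(k,m),\ell)$.

\emph{Static allocation.} Fix $i<k$. Take all $r_{i'}=1$, $a_i=\varepsilon=\sqrt{6\Gamma}$, $v_k=-\varepsilon\one$, and $a_{i'}=\sqrt{6k\Gamma}$ for $i'\ne i$. Give weight $1/3$ to the best feasible arm, add $1/3$ to arm $i$, and spread the last $1/3$ evenly. This shows $\mathcal C\subseteq\mathcal M_\Gamma$. Arm $i$ must therefore receive at least $c(1+\Lambda(1,\ell)/\Gamma)$ pulls. A static allocation does not depend on the instance, so this holds for all $i<k$ simultaneously.

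\emph{Fixed confidence.} Let $r'=\max(1,\lfloor m/2\rfloor)$. Take $r_i=r'$, $a_i^2=\varepsilon^2=4k\Gamma/r'$ and $v_k=-2\sqrt\Gamma\,\one$. The weights used for the fixed budget show that $\mathcal C_0\subseteq\mathcal M_\Gamma$. The rest of $\mathcal C$ may lie outside $\mathcal M_\Gamma$, but a fixed-confidence algorithm must be correct there too. So \eqref{lb} holds for $n_{\rm C}$ with this $r'$, and $\Lambda(r',\ell)\ge c\Lambda(m,\ell)$.

\section{Proof of Theorem \ref{thm3}}

For the upper bound, fix $\rho\in((1-\sqrt\kappa)^2,1)$ and $u\in((1-\sqrt\rho)^2,\kappa)$. Let $\varepsilon=\sqrt{2\Gamma}$ and $r=\lceil m^u\rceil$. Pull every arm $N=\lceil\rho\log m/\Gamma\rceil$ times, and switch off arm $i$ if
\[
\max_j\sqrt N(\hat v_{ij}+\varepsilon)>\sqrt{2\log(2m/\delta)}.
\]
Arm $I^*$ is switched off with probability at most $\delta/2$. On a violated constraint, the statistic has mean at least $\sqrt{2\rho\log m}$, so it crosses the threshold with probability at least $m^{-(1-\sqrt\rho)^2-o(1)}$. The probability that some arm with $r$ or more violations survives is thus at most
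\[
k\exp\big(-m^{u-(1-\sqrt\rho)^2-o(1)}\big)\le\delta/4
\]
for large $m$.

Now run BFAI-OS on the survivors with error level $\delta/4$. If each has fewer than $r$ violations, then (O) and (V) give $T_i(\mu_{I^*0})\le\alpha_i\Lambda(r,L)/\Gamma$ for every survivor $i\ne I^*$. By Lemma \ref{lemL}(i), $\Lambda(r,L)=o(k)$. By Proposition \ref{pA}, a budget of $O(k/\Gamma)$ suffices for this stage. The total budget is $(\rho+o(1))k\log m/\Gamma$. Let $\rho\downarrow(1-\sqrt\kappa)^2$.

For the lower bound, fix $0<\rho<(1-\sqrt\kappa)^2$ and $\xi\in(0,1)$. By continuity there is $u\in(\kappa,1/2)$ with $\rho<\rho_0(u)$. Let $s=\sqrt{2\rho\log m}$ and $r=\lfloor m^u/2\rfloor$. Let $Q_0$ be the point mass at $0$. To define $Q_1$, let the entries be independent, equal to $s$ with probability $m^{u-1}$ and to $0$ otherwise, and condition on at least $r$ being nonzero. The conditioning event has probability tending to one. By Lemma \ref{lemI},
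\begin{equation}\label{tv}
\E_{Q_1}\varphi(Y)\le\E_{Q_0}\varphi(Y)+o(1)
\end{equation}
uniformly over $\varphi$ with values in $[0,1]$.

Take $\varepsilon^2=2\Gamma/(1-\xi)$, $a_i=\xi\varepsilon$, $r_i=r$, $v_k=-\varepsilon\one$, and $\mu_{k0}$ sufficiently low. Give weight $1-\xi$ to the best feasible arm and at least $\xi/k$ to each other arm. Since $r/k\to\infty$, we get $\mathcal C\subseteq\mathcal M_\Gamma$ for large $m$. Repeat the argument of Section \ref{secLB} with \eqref{tv} in place of \eqref{cs}. It gives $\Pb(N_i\le t)\le2\delta+o(1)$ uniformly in $i<k$, where $t=s^2/((1+\xi)^2\varepsilon^2)$. Therefore
\[
n_{\rm B}\ge(1-o(1))(k-1)t=(1-o(1))\,\frac{\rho(1-\xi)}{(1+\xi)^2}\cdot\frac{k\log m}\Gamma.
\]
Let $\xi\downarrow0$ and $\rho\uparrow(1-\sqrt\kappa)^2$.

\section{Proof of Proposition \ref{ts}}

Let all variances be $1$ and all thresholds $0$. Take $\mu_{10}=1$, $\mu_{20}=\mu_{30}=0$, $v_1=-n_0^{-1/2}\one$ and $v_2=v_3=-m\one$. Arm 1 is the best feasible arm, and equal weights in \eqref{Gam} give $\Gamma^*(\mu)\ge1/(12n_0)$.

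After the initial pulls, the posterior probability that arm 1 is feasible is $p=\prod_{j=1}^m\Phi(1-Z_j)$, where the $Z_j$ are independent standard normal variables. We have $\E p=\Phi(1/\sqrt2)^m\le e^{-m/4}$. So $p\le e^{-m/8}$ with probability tending to one.

Call a history regular if $p\le e^{-m/8}$, arm 1 has not been pulled again, and every current sample mean of arms 2 and 3 is within $\sqrt{m/50}$ standard errors of its expectation. The last condition fails at some time up to $n$ with probability at most $4(m+1)ne^{-m/100}\to0$.

Consider a regular history and large $m$. For each of arms 2 and 3, a posterior draw is infeasible with probability at most $m\Phi(\sqrt{m/50}-m)\le e^{-m/8}$. Each of these two arms has the larger drawn objective of the pair with probability at least $\Phi(-\sqrt{m/25})$. So each has posterior probability at least
\[
\Phi(-\sqrt{m/25})-2e^{-m/8}\ge e^{-m/20}
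\]
of being the best feasible arm. If $q_i$ is the probability that a draw nominates arm $i$, then $q_1\le2e^{-m/8}$ and $q_2,q_3\ge e^{-m/20}$. The next pull goes to arm 1 with probability at most
\[
q_1+\frac{q_1}{\min(q_2,q_3)}\le4e^{-3m/40}.
\]
A union bound over $n\le e^{m/200}$ rounds shows that the final history is regular with probability tending to one. In that case arm 1 does not have the largest posterior probability. Its sample means are also still those of the initial pulls, which satisfy all constraints with probability only $\Phi(1)^m\to0$. Both selection rules therefore fail with probability tending to one.

\end{document}
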